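# A SHORT CONVERGENCE PROOF FOR A DIRECT SEARCH ALGORITHM WITH NOISY FUNCTION EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the direct search algorithm of Anderson and Ferris, in which the standard deviation of the noise in each function evaluation is kept of order $h^{1+k_2}$, where $h$ is the step size and $k_2>0$. We give a short, elementary proof of their convergence theorem. If the objective is continuously differentiable with compact lower level sets, and the noise is Normal, then with probability 1 the iterates have cluster points, all of which are stationary and share one function value. The observed values converge to this value with probability 1. The proof needs no Lipschitz condition, and requires only that the threshold for expansion be at least a fixed positive multiple of $h$. It also applies to noise with a bounded density and a finite moment of order $2+1/k_2$.

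**1. Introduction.** Direct search methods minimize a function by comparing its values at a few nearby points. Their convergence proofs must exclude an endless sequence of negligible improvements at a fixed step size. This is usually done by confining the iterates to a lattice (Torczon 1997) or by accepting only steps which give a sufficient decrease. Kolda, Lewis & Torczon (2003) review both devices.

Anderson & Ferris (2001) proposed an algorithm for noisy functions which has no lattice, and which accepts a reflection step on any observed improvement. Their main result (their Theorem 3.4) is that, for a smooth Lipschitz objective with compact lower level sets and suitably controlled Normal noise, every cluster point is stationary with probability 1. They point out that the noise helps to produce convergence. It also creates a difficulty: the best observed value is biased downwards, and tends to rise when the point is evaluated again. Their proof uses a recurrence argument for the step sizes and a dynamic programming bound for the rise at one contraction. It then chains these bounds over all contractions, and finishes by estimating the probability of returning to each ball in a finite cover.

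Later work is surveyed by Larson, Menickelly & Wild (2019) and by Dzahini, Rinaldi, Royer & Zeffiro (2024). One approach, taken by Audet, Dzahini, Kokkolaras & Le Digabel (2021) and by Dzahini (2022), is to show that some power of the step size is summable. The closest analysis to ours is that of Rinaldi, Vicente & Zeffiro (2024). They use high moments of the noise to allow powers close to 1, and deduce from summability that the errors become negligible compared with the step size. We follow this general plan. Their results do not apply here, however, since they rest on a sufficient decrease test and on new estimates of the current function value at each iteration. We know of no proof of the Anderson–Ferris theorem other than the original one.

In this paper we replace the probabilistic part of that proof by three short inequalities, which together bound a moment of the errors by a smaller power of itself. We need no tail estimates and no martingale theory. As in the work of Zhou & Jiang (2026) on random search, we deal with selection bias by bounding all the errors at once. What remains is a deterministic argument of a familiar kind, in which the errors are small relative to the step size (compare Bortz & Kelley (1998)). Its descent estimate is the one used by Anderson and Ferris, and goes back to multidirectional search (Torczon 1991). Its comparison of distance travelled with decrease achieved is also standard (Kolda et al. 2003). We prove everything that we use.

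**2. Description of the algorithm.** We recall the method of Anderson & Ferris (2001) for minimizing $f:\Re^n\to\Re$. A *structure* is a set $S$ of $m\ge n+1$ points. Its thickness and diameter are measured by

$$d(S)=\min_{v\in S,\ |u|=1}\ \max_{x\in S}|(x-v)^Tu|,\qquad D(S)=\max_{x,y\in S}|x-y|.$$

Each structure has a *level*, which is an integer $l\ge0$. There are constants $z_1,z_2>0$ such that all structures of level $l$ used by the algorithm satisfy

$$z_12^{-l}\le d(S)\le D(S)\le z_22^{-l}.\tag{2.1}$$

An evaluation at level $l$ returns the *apparent value* $\hat f(x)=f(x)+\xi$. The error is $\xi=\sigma_lZ$, where $Z$ is a new copy of a fixed random variable with mean 0 and variance 1, independent of everything that has gone before. The accuracy is controlled so that

$$k_12^{-l(1+k_2)}\le\sigma_l\le2k_12^{-l(1+k_2)}\tag{2.2}$$

for constants $k_1,k_2>0$. (In our copy of their paper the sign of the lower inequality is misprinted, making the upper one redundant. The proof of their Lemma 3.1 uses both bounds in (2.2).)

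We write $F(S)$ for the least apparent value in $S$. The *pivot* of $S$ is a point at which this value is attained. The algorithm starts from a given structure $S^0$ of level $l_0$, with all its points evaluated, and uses given thresholds $\eta_l>0$. Figure 2.1 describes iteration $i$, for $i=0,1,2,\ldots$.

> Let $v^i$ be the pivot of $S^i$, let $l_i$ be its level, and let $b_i=\min_{j\le i}F(S^j)$. Evaluate $T^i=\{2v^i-x\mid x\in S^i\}$ at level $l_i$.
>
> *Contraction.* If $F(T^i)\ge F(S^i)$, take for $S^{i+1}$ a structure of level $l_i+1$ which contains $v^i$. It may be chosen at random, subject to (2.1).
>
> *Expansion.* If $F(T^i)<F(S^i)$ and $l_i>0$, evaluate $U^i=\{2x-v^i\mid x\in T^i\}$ at level $l_i-1$. If $F(U^i)<\min\{b_i,F(T^i)\}-\eta_{l_i}$, take $S^{i+1}=U^i$, of level $l_i-1$.
>
> *Reflection.* In all other cases take $S^{i+1}=T^i$, of level $l_i$.

FIG. 2.1. *One iteration of the algorithm*

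In $T^i$ and $U^i$ the point $v^i$ keeps its apparent value, and the other $m-1$ points receive new evaluations. At a contraction all $m$ points of $S^{i+1}$, including $v^i$, receive new evaluations. We call an iteration an expansion only when $U^i$ is accepted.

**3. Convergence of the algorithm.** Let $p=2+1/k_2$. We make the following assumptions:

B1 The function $f$ is continuously differentiable and its lower level sets are compact.

B2 The variable $Z$ has a density bounded by a constant $K$, and $E|Z|^p<\infty$.

B3 There is an $\eta>0$ such that $\eta_l\ge\eta2^{-l}$ for all $l\ge1$.

These follow from assumptions A1, A2 and A3 of Anderson and Ferris, which require B1 together with a uniform Lipschitz condition, Normal noise, and $\inf_l\eta_l>0$. We do not need their restriction $k_2<1/(m-2)$.

Write $F_i=F(S^i)=\hat f(v^i)$, and call $h_i=2^{-l_i}\le1$ the *step size*. Two properties of the algorithm will be used.

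(a) If iteration $i$ is not a contraction, then $F_{i+1}\le F(T^i)<F_i$.

(b) Every apparent value in $S^i$ or $T^i$ was obtained at a level of at least $l_i$, and no earlier than the last contraction before iteration $i$, if there is one.

The first is immediate from Figure 2.1. The second holds because a contraction renews all the values, and only a contraction raises the level.

If an evaluation at level $l$ has error $\xi$, we call $2^l|\xi|$ its *scaled error*. Define

$$R_t=\Big(\sum\rho^{\,p}\Big)^{1/p},\qquad V_t=\sum_{i<t}\big(|F_{i+1}-F_i|+|h_{i+1}-h_i|\big),$$

where the first sum runs over the scaled errors $\rho$ of all evaluations made before iteration $t$, including those of $S^0$. Each of these scaled errors is at most $R_t$. Below, $C$ denotes a finite nonrandom constant which is independent of $t$ and may change between occurrences.

The plan is to bound the variation $V_t$ by the errors, the step sizes by the variation, and the errors by the step sizes. The first of these bounds holds for every realization of the noise.

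LEMMA 3.1. *Under assumptions B1 and B3, $V_t\le C(1+R_t^2)$.*

*Proof.* Put $R=R_t$, $f^*=\min f$ and $M=\min_{x\in S^0}f(x)-f^*$. Since $F_0=b_0\le f^*+M+R$ and $F_t\ge b_t\ge f^*-R$, we have

$$F_0-F_t\le b_0-b_t\le M+2R.$$

We use the identity, valid for any real sequence,

$$\sum_{i<t}|a_{i+1}-a_i|=a_0-a_t+2\sum_{i<t}\max\{a_{i+1}-a_i,0\}.\tag{3.1}$$

The step size rises only at an expansion, and then $h_{i+1}-h_i=h_i\le(b_i-b_{i+1})/\eta$ by B3. As $b_i$ never increases, (3.1) gives

$$H:=\sum_{i<t}|h_{i+1}-h_i|\le1+2(M+2R)/\eta.$$

By (a), $F_i$ rises only at a contraction. In that case $v^i$ is evaluated again as a point of $S^{i+1}$, and so, using (b),

$$F_{i+1}\le f(v^i)+Rh_{i+1}\le F_i+Rh_i+Rh_{i+1}=F_i+3R\,|h_{i+1}-h_i|.$$

Hence (3.1) gives $\sum_{i<t}|F_{i+1}-F_i|\le M+2R+6RH$. Thus $V_t\le M+2R+(1+6R)H$, and the result follows from the bound on $H$. ☐

The next lemma takes the place of a sufficient decrease test. Because the noise has a bounded density, a very small observed improvement is unlikely.

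LEMMA 3.2. *Under assumption B2, $E\sum_{i<t}h_i^{1+k_2}\le C\,EV_t$.*

*Proof.* Let $\delta=1/(2mK)$, and condition on the history up to the evaluation of $T^i$. This fixes $F_i$, $l_i$ and the points of $T^i$. Each of the $m-1$ new apparent values has density at most $K/\sigma_{l_i}$. So the probability that any of them falls in the interval $(F_i-\delta\sigma_{l_i},F_i)$ is at most $(m-1)K\delta<1/2$.

Suppose that none does. Then either there is a contraction, and $h_i-h_{i+1}=h_i/2$, or by (a) we have $F_i-F_{i+1}\ge\delta\sigma_{l_i}$. In both cases, by (2.2), the term of $V_t$ with index $i$ is at least $\min\{1/2,\delta k_1\}\,h_i^{1+k_2}$. Its conditional expectation is therefore at least half this amount. Now take expectations and sum over $i<t$. ☐

We next bound the errors by the step sizes, and combine the three estimates.

LEMMA 3.3. *Under assumptions B1, B2 and B3, with probability 1 the scaled errors of successive evaluations tend to zero, $h_i\to0$, and $\sum_i|F_{i+1}-F_i|<\infty$.*

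*Proof.* Iteration $i$ makes at most $2m$ evaluations. Each is at a level $l\ge l_i-1$, for which $2^l\sigma_l\le2k_1(2h_i)^{k_2}$, and each is decided upon before its noise is drawn. Given the history before iteration $i$, the expected sum of the $p$th powers of their scaled errors is therefore at most

$$2m(2k_1)^p(2h_i)^{pk_2}E|Z|^p\le Ch_i^{1+k_2},$$

since $pk_2\ge1+k_2$ and $h_i\le1$. Including the evaluations of $S^0$, we obtain

$$ER_t^p\le C\Big(1+E\sum_{i<t}h_i^{1+k_2}\Big).\tag{3.2}$$

In particular $ER_t^p$ is finite. Applying Lemma 3.2, Lemma 3.1 and Jensen's inequality in turn to (3.2) gives

$$ER_t^p\le C(1+EV_t)\le C(1+ER_t^2)\le C\big(1+(ER_t^p)^{2/p}\big).$$

Since $2/p<1$, this shows that $ER_t^p$ is bounded independently of $t$. By the two lemmas, so are $EV_t$ and $E\sum_{i<t}h_i^{1+k_2}$. Now $R_t^p$, $\sum_{i<t}h_i^{1+k_2}$ and $V_t$ are partial sums of series with nonnegative terms. By monotone convergence all three series converge with probability 1, which gives the three assertions. ☐

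We can now prove the main result, which contains Theorem 3.4 of Anderson & Ferris (2001).

THEOREM 3.4. *Let $\{v^i\}$ be the pivots generated by the algorithm of section 2, and suppose that B1, B2 and B3 hold. Then, with probability 1, the sequence $\{v^i\}$ has a cluster point, $\hat f(v^i)$ converges to a finite limit $\tilde f$, and every cluster point $v^*$ satisfies $f(v^*)=\tilde f$ and $\nabla f(v^*)=0$. In particular $\hat f(v^i)$ converges in probability to the random variable $\tilde f$.*

*Proof.* Fix a realization for which the conclusions of Lemma 3.3 hold. Then $F_i$ converges to a finite limit $\tilde f$. Since $h_i\to0$ there are infinitely many contractions. As the scaled errors tend to zero, (b) shows that the largest absolute error in $S^i$ and $T^i$ is $o(h_i)$. In particular $f(v^i)\to\tilde f$. So the pivots lie in a compact lower level set, they have a cluster point, and $f$ equals $\tilde f$ at every cluster point.

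Suppose that $g=\nabla f(v^*)\ne0$ at some cluster point $v^*$. Put $a=z_1|g|/4$, and choose $r>0$ so that $|\nabla f(y)-g|\le a/z_2$ whenever $|y-v^*|\le2r$. Choose $I$ so that, for all $i\ge I$, we have $z_2h_i\le r$ and the errors in $S^i$ and $T^i$ are at most $ah_i/2$ in magnitude.

Consider any $i\ge I$ with $|v^i-v^*|\le r$. By (2.1) there is a point $v^i+w\in S^i$ with $|w|\le z_2h_i$ and $|g^Tw|\ge4ah_i$. Its reflection $v^i-w$ lies in $T^i$. The mean value theorem gives $f(v^i\pm w)\le f(v^i)\pm g^Tw+ah_i$. Allowing for two errors, we obtain

$$\hat f(v^i\pm w)\le F_i\pm g^Tw+2ah_i.$$

Since $F_i$ is the least apparent value in $S^i$, the upper sign gives $g^Tw\ge-2ah_i$, and therefore $g^Tw\ge4ah_i$. The lower sign then gives $F(T^i)\le F_i-2ah_i$. So iteration $i$ is not a contraction. Moreover $v^i$ and $v^{i+1}$ both lie in $S^{i+1}$, so that by (2.1) and (a),

$$|v^{i+1}-v^i|\le2z_2h_i\le\frac{z_2}{a}(F_i-F_{i+1}).\tag{3.3}$$

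Because $v^*$ is a cluster point and $\sum_i|F_{i+1}-F_i|$ converges, there is a $j\ge I$ with

$$|v^j-v^*|+\frac{z_2}{a}\sum_{i\ge j}|F_{i+1}-F_i|\le r.$$

By induction using (3.3), $|v^i-v^*|\le r$ for all $i\ge j$. Hence no iteration $i\ge j$ is a contraction, which contradicts $h_i\to0$. ☐

**4. Discussion and Conclusions.** The proof is short because it never examines the distribution of the error at the pivot. That error is one of the terms in $R_t$, however it was selected. This crude bound is enough because the variation grows at most quadratically in $R_t$, while the variation controls a moment of $R_t$ of order greater than 2.

The argument also gives somewhat more than the original theorem. The apparent values converge with probability 1, rather than only in probability. Objectives such as $f(x)=x^Tx$, which the Lipschitz condition excluded, are now covered. We also have no need to show that the expansions eventually stop. When $\inf_l\eta_l>0$ this follows at once, since each expansion lowers $F_i$ by at least a fixed amount and $F_i$ converges.

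Anderson and Ferris suggest that convergence may hold when $\eta_l\to0$ and $\sum_l\eta_l$ diverges. Assumption B3 covers choices such as $\eta_l=1/l$, and also summable ones such as $\eta_l=2^{-l}$, but it does not cover every sequence with a divergent sum. Finally, Lemma 3.2 uses the lower bound in (2.2), so our proof, like the original, does not apply when there is no noise.
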